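# From One Inequality to Four Scaling Laws: A Short Convergence Proof for Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Saratchandran, Ramasinghe and Lucey gave width conditions under which gradient descent trains a sine, sinc or Gaussian network to a global minimum. For $N$ samples and LeCun's initialization, they ask for width $\Omega(N^{3/2})$ in the shallow case and $\Omega(N^{5/2})$ in the deep case. For a modified initialization they ask for $\Omega(N)$ and $\Omega(N^2)$. We derive all four theorems from one inequality at initialization, and find that the smaller widths suffice for both schemes. The shallow proof is elementary and uses no random matrix theorem. The deep proof adds only the standard bound on the norm of a Gaussian matrix.

## 1. Introduction

A neural field represents a signal by a network that maps coordinates to values. Such networks often use a bounded, smooth activation, and one would like to know how wide they should be for gradient descent to fit $N$ samples. Saratchandran, Ramasinghe and Lucey [1] give the following sufficient widths for the last hidden layer.

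| | LeCun, in [1] | Initialization 1, in [1] | Either scheme, here |
|---|---|---|---|
| Shallow | $\Omega(N^{3/2})$, thm. 4.2 | $\Omega(N)$, thm. 4.7 | $\Omega(N)$ |
| Deep | $\Omega(N^{5/2})$, thm. 4.4 | $\Omega(N^2)$, thm. 4.9 | $\Omega(N^2)$ |

These statements concern a fixed data set, and the implied constants depend on how well conditioned it is. We make that dependence explicit, and show in sec. 4.4 that the argument of [1] also requires it.

Our proof uses three numbers. Let $\sigma_0$ be the smallest singular value of the last hidden layer at initialization, $R$ the norm of the initial residual, and $M$ a bound on how far that layer moves per unit change in the parameters. While the singular value exceeds $\sigma_0/2$, gradient descent travels at most $4R/\sigma_0$. Over that distance the singular value drops by at most $4MR/\sigma_0$. Training therefore succeeds if

$$\sigma_0^2\ \ge\ 8MR. \tag{1.1}$$

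Our contributions are:

1. A single proof of the four theorems by checking (1.1). It never estimates the gradient of a hidden layer or tracks the norm of a trained weight matrix.
2. A proof that $\sigma_0^2$ is proportional to the width, by one application of Jensen's inequality. This replaces matrix concentration and loses no factor $\log N$.
3. A complement for high-dimensional sub-Gaussian data, in which all four laws hold with constants independent of $N$.

## 2. Related Work

Du et al. [2] proved convergence for deep smooth networks of width $\Omega(N^4)$. The closest earlier proof is Nguyen's [3], for ReLU networks, and we take from it the idea of bounding the gradient below through the output layer alone. That proof runs a joint induction on the weight norms, the singular value and the loss, under three conditions at initialization. It bounds $\sigma_0$ by the matrix Chernoff inequality and the spectral estimates of [4, 5]. The proof outlined in sec. 4.3 of [1] verifies a condition of the same kind. All these conditions involve the norm of the output weights, which does not appear in (1.1).

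For shallow networks, Song et al. [6] obtained a bound $\tilde\Omega(N^{3/2})$ with smooth activations. Polaczyk and Cyranka [7] obtained $\tilde\Omega(N^{5/4})$ with ReLU, using a differential inequality. Nearly linear widths are known in tangent kernel settings where every hidden layer is wide [8, 9].

The ideas behind our three lemmas are known, and we prove each in the form we need. Lemma 4.6 is the Łojasiewicz trapping argument, as in Oymak and Soltanolkotabi [10] and Chatterjee [11]. Lemma 4.7 is a reduced form of the smoothing method of Audibert and Catoni [12], Oliveira [13] and Mourtada [14]; see also the small-ball method [15]. Lemma 4.8 is a standard independence argument for analytic activations; compare [2]. Our contribution is the short route they give to the theorems of [1].

## 3. Notation

**Network.** The inputs are the rows $x_i$ of $X\in\mathbb R^{N\times n_0}$, and the labels are $Y\in\mathbb R^{N\times n_L}$. A network of depth $L$ and widths $n_1,\dots,n_L$ computes

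$$F_0=X,\qquad F_l=\phi(F_{l-1}W_l+b_l)\quad(1\le l<L),\qquad F_L=F_{L-1}W_L+b_L .$$

Write $n=n_{L-1}$. The vector $\theta$ of all weights and biases is trained by

$$\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k),\qquad \mathcal L=\tfrac12\|F_L-Y\|_F^2 .$$

Averaging the loss over the samples only rescales $\eta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. For a matrix $A$ with $N$ rows, let $\sigma(A)=\min_{|u|=1}|A^Tu|$. This is a 1-Lipschitz function of $A$ in the Frobenius norm. Set

$$\sigma_0=\sigma(F_{L-1}(\theta_0)),\qquad R=\|F_L(\theta_0)-Y\|_F .$$

**Activation.** The function $\phi$ is real analytic and nonconstant, with $|\phi|,|\phi'|\le B$. This covers $\sin(\omega x)$, $\sin(\omega x)/x$ and $e^{-x^2/2\omega^2}$ for every fixed $\omega>0$.

**Data and widths.** Fix $\kappa\ge1$ with $\|X\|_2\le\kappa\sqrt N$ and $\|Y\|_F\le\kappa\sqrt N$. The first bound is automatic for the unit-norm inputs of [1], and the second holds for bounded labels. If $L>2$, let $m\le n_l\le\kappa m$ for $1\le l\le L-2$, where $1\le m\le\kappa N$.

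Call a matrix *generic* if its rows are nonzero and distinct up to sign. We take $X$ to be generic, as is almost surely the case for i.i.d. samples from a law without atoms. This is implicit in [1]: the three activations are odd or even, so with zero biases $x_i=\pm x_j$ forces $\sigma_0=0$.

**Initialization.** The weights are independent, with

$$(W_l^0)_{ij}\sim\mathcal N(0,1/n_{l-1})\quad(l<L),\qquad (W_L^0)_{ij}\sim\mathcal N(0,v/n).$$

LeCun's scheme is $v=1$, and Initialization 1 of [1] is $v=2/\sqrt n$. Biases start at zero. A common nonzero starting value can be absorbed by translating $\phi$ and $Y$.

Put $Z_l=F_l(\theta_0)/\sqrt{n_l}$. Given the earlier layers, the columns of a hidden layer $F_l(\theta_0)$ are independent copies of $\phi(Z_{l-1}w)$, where $w$ is a standard Gaussian vector.

The letter $C$ denotes constants depending only on $B$, $\kappa$ and $L$. We say that *training succeeds* if, for all small enough $\eta>0$, the iterates converge to a point with $\mathcal L=0$ and the loss decays geometrically. The threshold for $\eta$ may depend on $\theta_0$. Choosing a small deterministic $\eta$ instead costs an arbitrarily small probability.

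## 4. Theoretical Scaling Laws

We first define the quantity through which the data enter our bounds.

**Definition 4.1.** For a matrix $Z$ with $N$ rows, let

$$\gamma(Z)=-\log\ \max_{|u|=1}\ \mathbb E\,\exp\big(-\langle u,\phi(Zw)\rangle^2\big).$$

This is a variant of the usual least eigenvalue $\lambda(Z)=\min_{|u|=1}\mathbb E\langle u,\phi(Zw)\rangle^2$. Taking $u=e_1$ shows that $\gamma(Z)\le B^2$.

### 4.1. A linear law for shallow networks

**Theorem 4.2.** *Let $L=2$. Then $\gamma=\gamma(X/\sqrt{n_0})$ is positive. If $t\ge1$ and*

$$n_1\ \ge\ \frac{CN}{\gamma}\Big(t+\log\frac{6B}{\sqrt\gamma}\Big), \tag{4.1}$$

*then training succeeds except with probability at most $e^{-tN}+vn_2/t^2$.*

**Remark 4.3.** Given $\delta>0$, choose $t$ with $e^{-t}+2n_2/t^2\le\delta$. Then (4.1) reads $n_1=\Omega(N)$, and training succeeds with probability at least $1-\delta$ under either initialization. This gives thms. 4.2 and 4.7 of [1].

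### 4.2. A quadratic law for deep networks

**Theorem 4.4.** *Let $L>2$. Then $\gamma(Z_{L-2})>0$ almost surely. If $t\ge1$, $0<\gamma\le B^2$ and*

$$n_{L-1}\ \ge\ \Big(\frac{Ct^{L-1}N}{\gamma}\Big)^2, \tag{4.2}$$

*then training succeeds except with probability at most*

$$\mathbb P\big(\gamma(Z_{L-2})<\gamma\big)+e^{-tN}+\frac{vn_L}{t^2}+Le^{-t^2m/2}.$$

**Remark 4.5.** The law of $Z_{L-2}$ does not involve $n_{L-1}$. We may therefore choose $\gamma$ and $t$, independently of $n_{L-1}$, to make the failure probability at most $\delta$. Then (4.2) reads $n_{L-1}=\Omega(N^2)$ under either initialization. This gives thms. 4.4 and 4.9 of [1], for inner widths as small as $m=1$.

### 4.3. The proof

The first lemma contains all of the optimization.

**Lemma 4.6.** *Let $s>0$. If $\sigma(F_{L-1}(\theta))\ge s$ on the ball $|\theta-\theta_0|\le2R/s$, then training succeeds. In particular, it succeeds if $\sigma_0>0$, (1.1) holds, and*

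$$\|F_{L-1}(\theta)-F_{L-1}(\theta_0)\|_F\le M|\theta-\theta_0|\quad\text{for all }\theta. \tag{4.3}$$

*Proof.* Let $r=\|F_L-Y\|_F$ and $r_k=r(\theta_k)$. Since $\nabla_{W_L}\mathcal L=F_{L-1}^T(F_L-Y)$, we have $|\nabla\mathcal L|\ge sr$ on the ball. The ball is compact and $\mathcal L$ is smooth. For all small $\eta$, Taylor's formula therefore gives $\mathcal L(\theta-\eta\nabla\mathcal L)\le\mathcal L(\theta)-\frac\eta2|\nabla\mathcal L|^2$ at every point of it. So if $\theta_k$ lies in the ball,

$$2r_k(r_k-r_{k+1})\ \ge\ r_k^2-r_{k+1}^2\ \ge\ \eta|\nabla\mathcal L(\theta_k)|^2\ \ge\ sr_k|\theta_{k+1}-\theta_k| .$$

Hence $|\theta_{k+1}-\theta_k|\le2(r_k-r_{k+1})/s$, which also holds when $r_k=0$. These bounds telescope, so by induction the path has length at most $2R/s$. It stays in the ball and converges. The middle inequality gives $r_{k+1}^2\le(1-\eta s^2)r_k^2$.

For the last claim take $s=\sigma_0/2$. On the ball, $\sigma(F_{L-1}(\theta))\ge\sigma_0-4MR/\sigma_0\ge s$. ∎

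The second lemma bounds $\sigma_0$. If $|A^Ty|$ is small at one point, then it is small on average over a ball around that point, and this is exponentially unlikely.

**Lemma 4.7.** *Let $0<\gamma\le\gamma(Z)$, and let the $n$ columns of $A$ be independent copies of $\phi(Zw)$. Then*

$$\mathbb P\big(\sigma(A)^2<\gamma n/8\big)\le(6B/\sqrt\gamma)^N\,e^{-\gamma n/4}.$$

*Proof.* Let $Q(y)=|A^Ty|^2$. By independence, $\mathbb Ee^{-Q(y)}\le e^{-\gamma n}$ for each fixed $y$ with $|y|\ge1$.

Let $u$ be a unit vector with $Q(u)=\sigma(A)^2$, and consider the ball of radius $\varepsilon=\sqrt\gamma/(2B)\le\frac12$ around $2u$. A uniform point of this ball has covariance at most $(\varepsilon^2/N)I$. The average of $Q$ over the ball is thus at most

$$4\sigma(A)^2+\varepsilon^2\|A\|_F^2/N\ \le\ 4\sigma(A)^2+\gamma n/4 .$$

The ball lies in the fixed shell $1\le|y|\le3$. Normalize volume so that the unit ball has volume one. Jensen's inequality gives

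$$\varepsilon^Ne^{-4\sigma(A)^2-\gamma n/4}\ \le\ \int_{1\le|y|\le3}e^{-Q(y)}\,dy .$$

The right side has expectation at most $3^Ne^{-\gamma n}$. If $\sigma(A)^2<\gamma n/8$, the left side exceeds $\varepsilon^Ne^{-3\gamma n/4}$. Markov's inequality finishes the proof. ∎

The third lemma gives the positivity claims.

**Lemma 4.8.** *Almost surely, $Z_l$ is generic and $\gamma(Z_l)>0$ for every $0\le l\le L-2$.*

*Proof.* Let $Z$ be generic, with rows $z_i$, and let $u\ne0$. We claim that $S_u(w)=\langle u,\phi(Zw)\rangle$ is almost surely nonzero. As $S_u$ is analytic, it suffices to show that it is not identically zero.

Pick $w$ so that the numbers $|z_i\cdot w|$ are nonzero and distinct. The $k$-th derivative of $\tau\mapsto S_u(\tau w)$ at zero is

$$\phi^{(k)}(0)\sum_iu_i(z_i\cdot w)^k .$$

For all large $k$ the sum is nonzero, since one term dominates. Also $\phi^{(k)}(0)\ne0$ for infinitely many $k$, since a bounded nonconstant function is not a polynomial. This proves the claim.

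Thus $\mathbb Ee^{-S_u^2}<1$ for every unit $u$, and $\gamma(Z)>0$ by continuity and compactness. Taking $u=e_i$ and $u=e_i\pm e_j$ shows that the next layer is almost surely generic. Now induct from $Z_0=X/\sqrt{n_0}$. ∎

**Proof of Theorems 4.2 and 4.4.** We estimate the three quantities in (1.1).

*The singular value.* For $C$ large, each of (4.1) and (4.2) implies $\gamma n/4\ge N(t+\log(6B/\sqrt\gamma))$. For (4.2), note that the bracket is at most $7tB^2/\gamma$. Condition on $Z_{L-2}$ and suppose $\gamma(Z_{L-2})\ge\gamma$. Lemma 4.7 gives

$$\sigma_0^2\ge\gamma n/8\quad\text{except with probability }e^{-tN}.$$

*The residual.* Averaging over $W_L^0$ gives

$$\mathbb E\|F_L(\theta_0)\|_F^2=\frac{vn_L}{n}\,\mathbb E\|F_{L-1}(\theta_0)\|_F^2\le vn_LB^2N.$$

By Markov's inequality, $R\le(\kappa+tB)\sqrt N$ except with probability $vn_L/t^2$.

*The movement of the features.* Let $\rho=|\theta-\theta_0|$ and $D_l=\|F_l(\theta)-F_l(\theta_0)\|_F$. The input to the activation in layer $l$ changes by

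$$\big(F_{l-1}(\theta)-F_{l-1}(\theta_0)\big)W_l^0+F_{l-1}(\theta)(W_l-W_l^0)+b_l .$$

Therefore $D_0=0$ and

$$D_l\le B\|W_l^0\|_2\,D_{l-1}+B\big(\|F_{l-1}(\theta)\|_2+\sqrt N\big)\rho . \tag{4.4}$$

In particular, $D_1\le C\sqrt N\rho$.

If $L=2$, then (4.3) holds with $M=C\sqrt N$. So (1.1) follows from $\gamma n\ge CtN$, which is implied by (4.1). This proves Theorem 4.2.

Now let $L>2$. A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+x$ except with probability $e^{-x^2/2}$ [16, thm. II.13]. Take $x=t\sqrt m$, and note that $n\ge m$ by (4.2). Except with probability $Le^{-t^2m/2}$,

$$\|W_l^0\|_2\le3t\sqrt{n_l/m}\qquad(2\le l\le L-1). \tag{4.5}$$

For these $l$, boundedness of $\phi$ gives $\|F_{l-1}(\theta)\|_2\le B\sqrt{\kappa mN}$ for every $\theta$. Iterating (4.4) yields $D_l\le Ct^{l-1}\sqrt{Nn_l}\,\rho$. Hence (4.3) holds with $M=Ct^{L-2}\sqrt{Nn}$. So (1.1) follows from $\gamma n\ge Ct^{L-1}N\sqrt n$, which is (4.2). This proves Theorem 4.4. ∎

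### 4.4. Understanding the constants

The proof of the four theorems is complete. We now compare constants, and describe a setting in which they do not depend on the sample.

**Remark 4.9.** Nothing is lost by using $\gamma$. The argument in sec. 4.3 of [1] rests on the estimates $\sigma_0^2\ge cn$ and $R=O(\sqrt N)$. Whatever the value of $c$, (1.1) turns these into widths $O(N/c)$ and $O(N^2/c^2)$.

For example, the matrix Chernoff inequality [17] gives $\sigma_0^2\ge\lambda n/2$ except with probability $Ne^{-\lambda n/(8B^2N)}$, where $\lambda=\lambda(Z_{L-2})$. In terms of the usual eigenvalue, widths of order $N\log N/\lambda$ and $N^2/\lambda^2$ therefore suffice.

**Remark 4.10.** For unit-norm inputs, the constant $c$ in $\sigma_0^2\ge cn$ must depend on the data set, in [1] as well as here. Let $L=2$, and let $p$ be a polynomial of degree $k$. The matrix $p(XW_1^0)$ has rank at most $(n_0+1)^k$. If $N\ge2(n_0+1)^k$, its left kernel has dimension at least $N/2$. Summing over an orthonormal basis of that kernel gives $\frac N2\sigma_0^2\le\|(\phi-p)(XW_1^0)\|_F^2$, and so

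$$\mathbb E\sigma_0^2/n\le2\,\mathbb E(\phi(g)-p(g))^2,\qquad g\sim\mathcal N(0,1/n_0).$$

With $p=\phi(0)$ this is at most $2B^2/n_0$, which is small for large $n_0$. For each of the finitely many remaining $n_0$, polynomials are dense in the Gaussian $L^2$ space. Hence $\mathbb E\sigma_0^2/n\to0$ as $N\to\infty$, uniformly over unit-norm data.

Uniform constants are available under the input scaling of [3, 7], for which the first-layer preactivations have variance one.

**Theorem 4.11.** *Fix $a>0$ and let $N\to\infty$. Let the $x_i$ be i.i.d., with $|x_i|^2=n_0$ and $\mathbb P(|x_i\cdot u|>\tau)\le2e^{-a\tau^2}$ for all unit $u$ and all $\tau>0$. Suppose $N^a\le n_0\le N$. If $L=2$, let $n_2$ be bounded. If $L>2$, let $m\ge N^a$ and $n_L\le\kappa m$. Then training succeeds with probability tending to one in each of these cases:*

1. *LeCun's initialization, with $n=\Omega(N^{3/2})$ if $L=2$ and $n=\Omega(N^{5/2})$ if $L>2$.*
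2. *Initialization 1, with $n\ge C'N$ if $L=2$ and $n\ge C'N^2$ if $L>2$, where $C'$ depends only on $\phi,a,\kappa,L$.*

The proof is in the supplementary material below.

## 5. Conclusion

The four scaling laws of [1] follow from comparing the length of the gradient descent path with the distance over which the last hidden layer stays well conditioned. In this comparison the variance of the output weights affects only the initial residual. For a fixed output dimension, LeCun's scheme and Initialization 1 therefore admit sufficient widths of the same order.

## 6. Limitations

We treat full-batch gradient descent and obtain the learning rate by compactness. Our widths are sufficient, and we do not claim that they are necessary. For unit-norm inputs, $\gamma$ can be very small when $N$ is large. We prove no bound with a data-independent constant in that setting, and Remark 4.10 shows that the estimate $\sigma_0=\Omega(\sqrt n)$ used in [1] cannot supply one either.

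## Supplementary Material: Proof of Theorem 4.11

Nothing here is needed for Theorems 4.2 and 4.4. Below, "w.h.p." means with probability tending to one, and constants do not depend on $N$. We use two standard facts.

- Independent rows with the stated tails satisfy $\|X\|_2=O(\sqrt{N+n_0})$ w.h.p. [18, thm. 5.39 and rem. 5.40]. Our standing bound on $\|X\|_2$ thus holds after enlarging $\kappa$.
- A polynomial $P$ of degree at most $k$ in jointly Gaussian variables satisfies $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$ [19, chs. 9 and 11].

Write $\approx$ for equality up to a uniform entrywise error $O(N^{-c})$, for some constant $c>0$. Call $Z$ *regular* if $ZZ^T\approx\alpha I+\beta\mathbf 1\mathbf 1^T$ for constants $\alpha>0$ and $\beta\ge0$. A regular matrix is generic for large $N$.

**Lemma A.1.** *W.h.p., $Z_0,\dots,Z_{L-2}$ are regular.*

*Proof.* The tail assumption and a union bound give $|x_i\cdot x_j|/n_0\le n_0^{-1/4}$ for all $i\ne j$, w.h.p. So $Z_0$ is regular with $(\alpha,\beta)=(1,0)$.

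Condition on a regular $Z_{l-1}$, and let $g=Z_{l-1}w$. Each entry of $Z_lZ_l^T$ is an average of $n_l\ge N^a$ independent bounded variables. Hoeffding's inequality and a union bound give $(Z_lZ_l^T)_{ij}\approx\mathbb E\,\phi(g_i)\phi(g_j)$ w.h.p.

This expectation is a $\frac12$-Hölder function of the covariance $\Sigma$ of $(g_i,g_j)$, because $\phi$ is bounded and Lipschitz and $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_2\le\|\Sigma-\tilde\Sigma\|_2^{1/2}$. We may therefore replace $g_i$ by $g_i'=\sqrt\beta\,\xi_0+\sqrt\alpha\,\xi_i$, with independent standard normal $\xi_0,\xi_1,\dots$. Thus $Z_l$ is regular with

$$\alpha'=\mathbb E\operatorname{Var}\big(\phi(g_1')\mid\xi_0\big)>0,\qquad\beta'=\mathbb E\big[\mathbb E(\phi(g_1')\mid\xi_0)^2\big].\qquad∎$$

The next lemma combines the Hermite method used in [4, 5] with a Paley–Zygmund argument.

**Lemma A.2.** *If $Z$ is regular, then $\gamma(Z)$ is bounded below by a positive constant for large $N$.*

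*Proof.* Let $g=Zw$ and $S=\langle u,\phi(g)\rangle$, where $|u|=1$. It suffices to bound $\mathbb P(|S|>c_1)$ below by a positive constant, for some constant $c_1>0$, uniformly in $u$.

If $\beta>0$, condition on $\bar g=\frac1N\sum_ig_i$. We have $\operatorname{Var}\bar g\approx\beta\approx\operatorname{Cov}(g_i,\bar g)$. The conditional law of $g$ is therefore Gaussian, with covariance $\approx\alpha I$ and means $|\mu_i|\le2|\bar g|$. For any fixed $\tau>0$, the event $|\bar g|\le\tau/2$ has probability bounded below. So, whether or not $\beta=0$, we may assume that $g$ has covariance $\approx\alpha I$ and means $|\mu_i|\le\tau$.

Write $g_i=\mu_i+s_i\xi_i$, where the $\xi_i$ are standard normal with correlations $q_{ij}$. Expand $\phi(g_i)=\sum_ka_{ik}h_k(\xi_i)$ in orthonormal Hermite polynomials, and put $S_k=\sum_iu_ia_{ik}h_k(\xi_i)$. The $S_k$ are mutually orthogonal, and $\mathbb E\,h_k(\xi_i)h_k(\xi_j)=q_{ij}^k$. Off the diagonal, $q_{ij}=O(N^{-c})$. By Gershgorin's theorem there is a constant $k_0$ such that, for large $N$,

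$$\tfrac12\sum_iu_i^2a_{ik}^2\ \le\ \mathbb ES_k^2\ \le\ 2\sum_iu_i^2a_{ik}^2\qquad\text{for all }k\ge k_0 .$$

The function $\phi(\sqrt\alpha\,\cdot)$ is not a polynomial, so it has a nonzero Hermite coefficient of some degree $k\ge k_0$. Fix this $k$. By continuity there is $c_1>0$ with $|a_{ik}|\ge3c_1$ for all $i$, once $\tau$ is small and $N$ is large.

Let $P=S_0+\dots+S_k$. The display gives $\|P\|_{L^2}\ge2c_1$ and $\|S-P\|_{L^2}^2\le2B^2$. Hence $\|S\|_{L^2}\le K\|P\|_{L^2}$, where $K=1+B/c_1$. By Hölder's inequality,

$$\|P\|_{L^2}^2=\mathbb E\,SP\ \le\ c_1\|P\|_{L^2}+\|S\|_{L^2}\|P\|_{L^4}\,\mathbb P(|S|>c_1)^{1/4}.$$

It follows that $\mathbb P(|S|>c_1)\ge(2K3^{k/2})^{-4}$. ∎

**Proof of Theorem 4.11.** By the two lemmas, $\gamma(Z_{L-2})$ is w.h.p. at least a positive constant. If $n_L$ is bounded, apply Theorems 4.2 and 4.4, with $t=\log N$ for LeCun's scheme and $t=1$ for Initialization 1.

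It remains to let $n_L\le\kappa m$ grow when $L>2$. W.h.p., (4.5) holds with $t=1$. Given the hidden layers, $\|F_L(\theta_0)\|_F^2$ is a sum of $n_L$ independent Gaussian quadratic forms. Each has mean at most $vB^2N$ and variance at most $2(vB^2N)^2$. For Initialization 1 we have $v=O(1/N)$. Chebyshev's inequality then gives $R=O(\sqrt N)$ w.h.p., and the rest of the proof of Theorem 4.4 is unchanged.

For LeCun's scheme, Chebyshev's inequality gives $R=O(\sqrt{mN})$ w.h.p. Let $U$ be the ball of radius $\rho=\sqrt m\,N^{-5/8}$ around $\theta_0$. Since $R/\sqrt n=o(\rho)$, Lemma 4.6 applies once we show that $\sigma(F_{L-1}(\theta))=\Omega(\sqrt n)$ on $U$.

Apply (4.4) to one sample at a time. The rows of $F_0,\dots,F_{L-2}$ have norm $O(\sqrt N)$. So on $U$, each row of $F_{L-2}$ moves by $O(\sqrt N\rho)=O(\sqrt m\,N^{-1/8})$.

Round the entries of $F_{L-2}(\theta)$ to multiples of $1/N$, and let $\mathcal G$ be the set of matrices so obtained for $\theta\in U$. This set is independent of $W_{L-1}^0$ and has at most $e^{O(N^2\log N)}$ elements. The matrices $G/\sqrt{n_{L-2}}$, for $G\in\mathcal G$, are regular with common constants. Since $n=\Omega(N^{5/2})$, Lemmas A.2 and 4.7 and a union bound give, w.h.p.,

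$$\min_{G\in\mathcal G}\ \sigma\big(\phi(GW_{L-1}^0)\big)=\Omega(\sqrt n).$$

Finally, let $\theta\in U$ have rounding $G$, so that $\|F_{L-2}(\theta)-G\|_F=O(\sqrt{m/N})$. The computation behind (4.4) gives

$$\|F_{L-1}(\theta)-\phi(GW_{L-1}^0)\|_F=O\big(\sqrt{n/N}+\sqrt{mN}\,\rho\big)=o(\sqrt n).$$

Hence $\sigma(F_{L-1}(\theta))=\Omega(\sqrt n)$ throughout $U$. ∎
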